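\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fNN}{f_{\mathrm{NN}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
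\newtheorem{corollary}[theorem]{Corollary}

\title[Sharp Mean-Field Analysis for Subspace-Sparse Functions]{Sharp Mean-Field Analysis for Learning Subspace-Sparse Functions with Gaussian Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the smallest loss that the mean-field flow of a two-layer neural network can reach in dimension-free time, when the input is standard Gaussian and the target is a function of a low-dimensional projection. Chen and Ge showed that a reflective subspace cannot be learned. They proved convergence for polynomials under a stronger condition, with an algorithm that averages several runs and then changes the activation. We prove that their lower bound is attained for every square-integrable target, by a single run with a single activation, such as a sinusoid or a shifted sigmoid. Only the initial distribution and the two layer-wise learning rates are chosen. Their necessary condition is therefore also sufficient. For polynomial targets, their change of activation makes the convergence exponential, still without averaging.
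\end{abstract}

\maketitle

\section{Introduction}

A basic model of feature learning is a target $f^*(x)=h^*(x_V)$, where $x\sim\calN(0,I_d)$ and $x_V$ is the projection of $x$ onto an unknown subspace $V$ of fixed dimension $p$. For a wide two-layer network, one-pass stochastic gradient descent (SGD) with $\calO(d)$ small steps is described by a mean-field flow on a bounded time interval \cite{MMN18,CB18,MMM19}. One would like to know which functions $h^*$ this flow learns in a time independent of $d$.

On the hypercube, Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} proved that the merged-staircase property is necessary, and that it is sufficient outside a null set of coefficients. The null set cannot be removed there. They later conjectured that no exceptional set is needed for Gaussian input, once the condition is made rotation-invariant \cite[discussion after Conjecture 1]{ABM23}.

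Chen and Ge \cite{CG24} studied the Gaussian problem for polynomial $h^*$. Their Theorem 3.4 bounds the loss from below whenever $h^*$ has a \emph{reflective} subspace. Their Theorem 4.3 gives exponential convergence if a Taylor polynomial of the curve
\begin{equation}\label{eq:CGflow}
\tfrac{d}{dt}\hat w(t)=\bE_z\big[z\,h^*(z)\,\sigma'(\hat w(t)^\top z)\big],\qquad \hat w(0)=0,
\end{equation}
spans $V$, where $\sigma$ is the activation. The two theorems concern different conditions and also different dynamics. The convergent algorithm starts from zero first-layer weights, averages the weights from $p$ independent runs, resets the second layer, and replaces $\sigma$ by a polynomial of the same degree as $h^*$. Chen and Ge ask whether the gap between the conditions can be closed, and conjecture that the averaging is unnecessary.

\medskip
\paragraph{\textbf{Our contribution and related works}}
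Let $U\subset V$ be the orthogonal complement of the largest reflective subspace, and let
\[
\calE_*=\tfrac12\,\bE\big|h^*(z)-\bE[h^*(z)\mid z_U]\big|^2 .
\]
No choice of learning rates takes the loss below $\calE_*-\calO(d^{-1/2})$ in bounded time. Our main result, Theorem~\ref{thm:main}, is that an explicit random schedule of the two learning rates almost surely gives
\[
\lim_{t\to\infty}\lim_{d\to\infty}\calE(\rho_t)=\calE_* .
\]
This holds for every $h^*\in L^2$, with no genericity assumption. The dynamics is the one for which the lower bound is proved: the first layer has Gaussian initialization, the activation is bounded and fixed, and there is no bias, added noise, averaging or reset. For example, with $\sigma=\cos+\sin$ and first-layer initialization $\calN(0,I_d/d)$, one may initialize the second layer uniformly on $[-1,1]$ if $\bE h^*\ne0$, and uniformly on $[0,1]$ if $\bE h^*=0$.

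If $h^*$ is a polynomial and the activation is changed as in \cite{CG24}, the convergence is exponential (Theorem~\ref{thm:exp}). We also give a polynomial with $\calE_*=0$ for which the whole curve \eqref{eq:CGflow} lies in a proper subspace (Proposition~\ref{prop:example}). So the condition on the target in \cite[Theorem 4.3]{CG24} is strictly stronger than ours, and it stays so if the Taylor polynomial is replaced by the curve itself.

Among other works, the closest is \cite{DKLPS24}. It shows that a few large-batch steps on the first layer pick up staircase directions, and conjectures that a wide second layer then fits the corresponding part of the target. Theorem~\ref{thm:main} proves a statement of this kind for the mean-field flow. In \cite{BBP25} the link function is fitted nonparametrically on an infinitely faster time scale, and \cite{ZXDF26} treats orthogonal multi-index targets. Spectral methods and training that reuses data can also recover reflective directions \cite{DTA24,DLB25,MW26}, but they are not described by the flow studied here.

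\medskip
\paragraph{\textbf{Technical challenges}}
As $d\to\infty$, a neuron is determined by its initial second-layer weight $\alpha$. The neurons thus form a \emph{curve}, and the features along this curve must approximate a function of several variables. The averaging in \cite{CG24} supplies the missing parameters. We show instead that one short curve can have features that span a dense subspace of $L^2(U)$.

To do so, we continue the curve analytically to very large $\alpha$ and regard the learning rates as controls acting on these fictitious neurons. Steering a family of systems with different gains by one common control, through Lie brackets, is the subject of ensemble control \cite{LK06,ABS16}. We borrow this viewpoint, along with the classical use of analyticity in geometric control \cite{Nag66,SJ72}. The controllability results of \cite{LK06,ABS16} do not apply directly, since our controls are nonnegative and the vector fields depend on the population.

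\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:prelim} sets up the dynamics, and Section~\ref{sec:nec} states the lower bound in the form we need. Section~\ref{sec:suff} contains the main results and a proof sketch. Section~\ref{sec:concl} discusses limitations. Complete proofs are in the appendices.

\section{Preliminaries on Mean-Field Dynamics}\label{sec:prelim}

We identify $V$ with $\bR^p$ and keep $h^*\in L^2(V)$ fixed as $d>p$ varies. The $L^2$ spaces over $\bR^d$ and its subspaces carry the standard Gaussian measure, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $z=x_V$, and $G\sim\calN(0,1)$ is independent of $z$. The orthogonal complement of $S$ in $V$ is $V\ominus S$, and $\calP_n(V)$ is the space of polynomials on $V$ of degree at most $n$. Constants never depend on $d$ or on the position of $V$ in $\bR^d$.

\medskip
\paragraph{\textbf{Network, SGD and mean-field flow}}
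For $\Theta=(\theta_i)_{i\le N}$ with $\theta_i=(a_i,w_i)\in\bR^{1+d}$, let $\fNN(x;\Theta)=\frac1N\sum_i a_i\sigma(w_i^\top x)$ and $\calE_N(\Theta)=\frac12\|f^*-\fNN(\cdot;\Theta)\|^2$. With learning rates $\xi(t)=\mathrm{diag}(\xi_a(t),\xi_w(t)I_d)$, step size $\gamma$ and fresh samples $x_k$, the SGD update is
\begin{equation}\label{eq:SGD}
\theta_i^{(k+1)}=\theta_i^{(k)}+\gamma\,\xi(k\gamma)\big(f^*(x_k)-\fNN(x_k;\Theta^{(k)})\big)\nabla_\theta\big[a\sigma(w^\top x_k)\big]_{\theta=\theta_i^{(k)}} .
\end{equation}
For a probability measure $\rho$, put $\fNN(x;\rho)=\int a\sigma(w^\top x)\,d\rho$ and $\calE(\rho)=\frac12\|f^*-\fNN(\cdot;\rho)\|^2$. The mean-field flow is
\begin{equation}\label{eq:MF}
\partial_t\rho_t=\nabla_\theta\cdot\big(\rho_t\,\xi(t)\nabla_\theta\Phi(\theta;\rho_t)\big),\qquad
\Phi(\theta;\rho)=a\,\bE_x\big[(\fNN(x;\rho)-f^*(x))\sigma(w^\top x)\big].
\end{equation}
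The loss is non-increasing along it. The following assumption is in force throughout.

\begin{assumption}\label{asp:basic}\leavevmode
\begin{itemize}
\item[(i)] $\sigma$ is smooth, and for each $k\ge0$ the derivative $\sigma^{(k)}$ is bounded and $\sigma^{(k)}(0)\ne0$.
\item[(ii)] $\xi_a$ and $\xi_w$ are nonnegative, bounded and Lipschitz.
\item[(iii)] $\rho_0=\rho_a\times\calN(0,\kappa^2I_d/d)$, where $\kappa\ge0$ and $\rho_a$ has compact support.
\end{itemize}
None of $\sigma,\xi_a,\xi_w,\rho_a,\kappa$ depends on $d$ or on the position of $V$.
\end{assumption}

\paragraph{\textbf{Dimension-free flow}}
We use the Gaussian version of the dimension-free dynamics of \cite{ABM22}. A weight $w$ is replaced by $y=(u,s)\in V\times\bR$, where $u$ stands for $w_V$ and $s$ for $|w-w_V|$. Define
\[
\phi(y)(z)=\bE_G\,\sigma(u^\top z+sG),\qquad F_g(y)=\langle g,\phi(y)\rangle\quad\text{for } g\in L^2(V).
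\]
The function $F_g$ is even in $s$, and $\sup_y|\partial^\beta F_g(y)|\le C_\beta\|g\|$ for every multi-index $\beta$. The dimension-free flow for $(a,y)=(a(\alpha,t),y(\alpha,t))$ is
\begin{equation}\label{eq:DF}
\begin{cases}
\partial_ta=\xi_a(t)F_{g_t}(y),\qquad \partial_ty=\xi_w(t)\,a\,\nabla F_{g_t}(y),\\
a(\alpha,0)=\alpha,\qquad y(\alpha,0)=y_0:=(0,\kappa),\\
g_t=h^*-\int a(\alpha,t)\,\phi(y(\alpha,t))\,\rho_a(d\alpha).
\end{cases}
\end{equation}
Its loss is $\bar\calE(t)=\frac12\|g_t\|^2$. Only $\alpha\in\operatorname{supp}\rho_a$ contributes to $g_t$, but the first two lines define a trajectory for \emph{every} $\alpha\in\bR$.

\section{Necessary Condition for SGD-Learnability}\label{sec:nec}

\begin{definition}[Reflective property, {\cite[Definition 3.3]{CG24}}]
A subspace $S\subset V$ is reflective if $\bE[h^*(z)\sigma'(c+v^\top z)z_S]=0$ for all $c\in\bR$ and $v\in V\ominus S$.
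\end{definition}

Under Assumption~\ref{asp:basic}(i), this is equivalent to
\begin{equation}\label{eq:refl}
\bE\big[h^*(z)\,z_S\mid z_{V\ominus S}\big]=0 .
\end{equation}
Indeed, differentiating in $v$ at $(c,v)=0$ shows that the left side of \eqref{eq:refl}, which is in $L^2$, is orthogonal to all polynomials. The converse is immediate. By \eqref{eq:refl} and the tower property, a sum of reflective subspaces is reflective. Hence there is a largest one, $S_*$, and we set
\[
U=V\ominus S_*,\qquad h_U=\bE[h^*\mid z_U],\qquad \calE_*=\tfrac12\|h^*-h_U\|^2 .
\]

\begin{proposition}\label{prop:lower}
For every $T>0$ there is $C>0$ such that
\[
\sup_{0\le t\le T}|\calE(\rho_t)-\bar\calE(t)|\le C\kappa\,d^{-1/2}.
\]
The trajectories of \eqref{eq:DF} for $(V,h^*)$ coincide with those for $(U,h_U)$, and the first loss exceeds the second by $\calE_*$. In particular, $\bar\calE(t)\ge\calE_*$ for all $t$.
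\end{proposition}

For polynomial $h^*$, symmetric $\rho_a$ and $\kappa=1$, the resulting lower bound is \cite[Theorem 3.4]{CG24}. The comparison with \eqref{eq:DF} follows the approach of \cite{ABM22}. Appendix~\ref{app:lower} gives a proof in the present generality.

\section{Sufficient Condition for SGD-Learnability}\label{sec:suff}

\subsection{Training Procedure and Convergence Guarantee}

We need one more assumption on the activation and one on the initialization.

\begin{assumption}\label{asp:analytic}
For some $\vartheta>0$, the function $\sigma$ extends holomorphically to the region $D_\vartheta=\{\zeta:|\operatorname{Im}\zeta|<\vartheta(1+|\operatorname{Re}\zeta|)\}$, and $|\sigma(\zeta)|\le Ce^{C|\zeta|}$ there. If $\kappa=0$, this is required on all of $\mathbb C$.
\end{assumption}

Let $\mu(r)=\bE\sigma(rG)$. Let $m=\bE h^*-\mu(\kappa)\int\alpha\,\rho_a(d\alpha)$, which is the mean of the initial residual $g_0$.

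\begin{assumption}\label{asp:init}
The support of $\rho_a$ is infinite and $\mu(\kappa)\neq0$. Moreover, there is $\varrho>\kappa$ such that $\bE\sigma''(rG)\ne0$ for $0\le r\le\varrho$ and
\begin{equation}\label{eq:trap}
|m|\,|\mu(\varrho)-\mu(\kappa)|>\sup_{|y|=\varrho}|F_{h^*-\bE h^*}(y)| .
\end{equation}
\end{assumption}

Assumption~\ref{asp:init} excludes no target. We verify the following in Appendix~\ref{app:verify}, for $\rho_a$ with infinite support.
\begin{itemize}
\item For $\sigma=\cos+\sin$ and any $\kappa\ge0$, all our assumptions hold as soon as $m\ne0$.
\item For $\sigma(\zeta)=1/(1+e^{-\zeta-1})$ and any $\kappa>0$, they hold as soon as $|m|>C_\kappa\|h^*\|$.
\item For any $\sigma$ as in Assumption~\ref{asp:basic}, Assumption~\ref{asp:init} holds if $\kappa>0$ is small and $\rho_a=\calU([\bar a-1,\bar a+1])$ with $|\bar a|$ large. The thresholds involve the target only through $\|h^*\|$.
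\end{itemize}

An \emph{$a$-pulse of mass $\tau$} is a time interval of length $2\sqrt\tau$ on which $\xi_w=0$ and $\xi_a$ is the tent function with slopes $\pm1$ and integral $\tau$. A \emph{$w$-pulse} is defined by exchanging $\xi_a$ and $\xi_w$. The schedule is given in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Learning rates for \eqref{eq:MF}, with a parameter $0<\ell\le1/49$}\label{alg}
\begin{algorithmic}[1]
\State Put $\eta_i=\ell\,i^{-6}$ and $\delta_i=2^{-i^2}$.
\State For $i=1,2,\dots$, run block $i$, which consists of $i$ rounds. A round is an $a$-pulse with mass drawn from $\calU([0,\eta_i])$, followed by a $w$-pulse with mass drawn from $\calU([0,\delta_i\eta_i])$. All masses are independent.
\State Keep both rates at zero until $t=1$. For $t\ge1$, set $\xi_w(t)=0$ and $\xi_a(t)=\min\{t-1,1\}$.
\end{algorithmic}
\end{algorithm}

Step 2 lasts at most $4\sqrt\ell\sum_i i^{-2}<1$ and has total mass at most $3\ell$. Both rates are $1$-Lipschitz with values in $[0,1]$. Apart from the number $\ell$, the schedule uses no information about the target.

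\begin{theorem}\label{thm:main}
Let $h^*\in L^2(V)$, and suppose that Assumptions~\ref{asp:analytic} and~\ref{asp:init} hold. There is $\ell_0>0$, depending only on $h^*,\sigma,\rho_a,\kappa$, such that for each $\ell\le\ell_0$, almost every schedule of Algorithm~\ref{alg} satisfies
\[
\lim_{t\to\infty}\lim_{d\to\infty}\calE(\rho_t)=\calE_* .
\]
In particular, for every $\varepsilon>0$ there are $T$ and $d_0$ such that $\calE(\rho_t)\le\calE_*+\varepsilon$ for all $t\ge T$ and $d\ge d_0$.
\end{theorem}

Call $h^*$ \emph{SGD-learnable} if the double limit is zero for some initialization and learning rates as in Assumption~\ref{asp:basic}. Proposition~\ref{prop:lower}, Theorem~\ref{thm:main} and the third item above give an exact characterization.

\begin{corollary}
Suppose that $\sigma$ has an extension to some $D_\vartheta$ as in Assumption~\ref{asp:analytic}. Let $V$ be the smallest subspace on which $f^*$ depends. Then $h^*$ is SGD-learnable if and only if it has no nontrivial reflective subspace.
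\end{corollary}

The next result is the direct counterpart of \cite[Theorem 4.3]{CG24}.

\begin{theorem}\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, let $h^*\in\calP_n(V)$ with $n\ge1$, and use the activation $\hat\sigma(\zeta)=(1+\zeta)^n$ for $t\ge1$. For almost every schedule there are $C_1,C_2>0$ such that
\[
\calE(\rho_t)^{1/2}\le\calE_*^{1/2}+C_1e^{-C_2t}+C_1\kappa\,d^{-1/2}\qquad\text{for all } t\ge1,\ d>p .
\]
\end{theorem}

With the zero initialization $\kappa=0$ of \cite{CG24} and no nontrivial reflective subspace, the loss therefore decays to zero exponentially, at the same rate in every dimension.

\begin{remark}
An exponential rate requires an unbounded activation. If $\sigma$ is bounded and $\int_0^\infty\bar\calE(t)^{1/2}dt<\infty$, then \eqref{eq:DF} shows that the second-layer weights stay bounded. The networks are then uniformly bounded, and so is their limit $h^*$. This rules out every nonconstant polynomial.
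\end{remark}

Theorem~\ref{thm:main} transfers to finite networks (Appendix~\ref{app:SGD}).

\begin{corollary}\label{cor:SGD}
Let $h^*\in L^4(V)$, and fix a schedule for which the conclusion of Theorem~\ref{thm:main} holds. For every $\varepsilon>0$ there are $T,N_0,d_0,c>0$ with the following property. If $N\ge N_0$, $d\ge d_0$, $\gamma=c/d$, and the neurons are drawn independently from $\rho_0$, then after $\lceil T/\gamma\rceil=\calO(d)$ steps of \eqref{eq:SGD} one has $\calE_N\le\calE_*+\varepsilon$ with probability at least $1-\varepsilon$.
\end{corollary}

Finally, we compare the conditions on the target. By \eqref{eq:refl}, the curve \eqref{eq:CGflow} stays in $U$, so the sufficient condition of \cite{CG24} implies $U=V$. The converse fails (Appendix~\ref{app:example}).

\begin{proposition}\label{prop:example}
For $\sigma=\cos+\sin$ there is a polynomial $h^*$ on $V=\bR^3$, with $U=V$ and $\bE h^*\ne0$, for which the solution of \eqref{eq:CGflow} stays in a two-dimensional subspace.
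\end{proposition}

\subsection{Proof Sketch for Theorems~\ref{thm:main} and~\ref{thm:exp}}

For $t\ge1$ the flow solves a linear least-squares problem. It therefore suffices to show that the features at time $1$ are rich enough. Let $\hat\phi$ be defined like $\phi$, with $\hat\sigma$ in place of $\sigma$.

\begin{proposition}\label{prop:dense}
In the setting of Theorem~\ref{thm:main}, the following holds almost surely. If $\psi\in L^2(U)$ is orthogonal to $\phi(y(\alpha,1))$ for $\rho_a$-almost every $\alpha$, then $\psi=0$. The same is true with $\hat\phi$ and $\calP_n(U)$ in place of $\phi$ and $L^2(U)$.
\end{proposition}

The proof, in Appendix~\ref{app:suff}, has three parts.

\medskip
\paragraph{\textbf{Fictitious neurons}}
The function $\alpha\mapsto F_\psi(y(\alpha,1))$ is analytic on $\bR$. If it vanishes on $\operatorname{supp}\rho_a$, it also vanishes at $\alpha_i=\pm1/\delta_i$. Block $i$ runs the neuron $\alpha_i$ for an effective time polynomial in $1/i$, whereas all later blocks move it by only $\calO(4^{-i})$. So each block positions its own neuron. For the right choice of sign, \eqref{eq:trap} keeps all these neurons in a fixed ball.

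\medskip
\paragraph{\textbf{A rank condition}}
The neuron $\alpha_i$ follows $\pm\nabla F_{g_t}$. To leading order, an $a$-pulse changes only the mean of $g_t$, and this adds a radial vector field. Brackets with the radial field separate the homogeneous parts of $\nabla F_{g_0}$. It follows that the directions missed by the Lie algebra at the origin form a reflective subspace, so no direction of $U$ is missed. Analyticity along rays carries this to the whole ball. As a result, no nonzero $F_\psi$ vanishes to infinite order in the pulse masses.

\medskip
\paragraph{\textbf{A union bound}}
For fixed $\psi$, block $i$ therefore has probability at least $1/2$ of placing its neuron where $|F_\psi|\ge i^{-C}$. The blocks $J+1,\dots,2J$ all fail with probability at most $2^{-J}$. By smoothness, $e^{\calO(\sqrt J)}$ functions approximate every $F_\psi$ with $\|\psi\|\le1$ to the required accuracy, so we can treat all $\psi$ at once.

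\section{Conclusion and Discussions}\label{sec:concl}

For the activations considered here, the reflective property is the only obstruction to learning with the mean-field flow, and it determines the best attainable loss exactly.

The result has several limitations. First, we assume more about $\sigma$ than \cite{CG24}, where finite smoothness suffices and derivatives at the origin may vanish. Second, we need $m\neq0$, so a centered target requires a non-centered $\rho_a$. For the sinusoid, an arbitrarily small shift is enough. Third, our constants are dimension-free but not effective. Corollary~\ref{cor:SGD} has the dependence on $d$ predicted in \cite{ABM23} for isotropic leap one, with no exceptional targets, but it does not give the predicted polynomial dependence on $1/\varepsilon$. Finally, we remove the averaging by alternating between the layers. We do not know whether constant learning rates, or a single phase for each layer, would be enough.

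\begin{thebibliography}{99}

\bibitem{ABM22} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz, \emph{The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks}, COLT 2022; arXiv:2202.08658.

\bibitem{ABM23} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz, \emph{SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics}, COLT 2023; arXiv:2302.11055.

\bibitem{ABS16} A. Agrachev, Y. Baryshnikov and A. Sarychev, \emph{Ensemble controllability by Lie algebraic methods}, ESAIM Control Optim. Calc. Var. 22 (2016), 921--938.

\bibitem{BBP25} A. Bietti, J. Bruna and L. Pillaud-Vivien, \emph{On learning Gaussian multi-index models with gradient flow}, arXiv:2310.19793.

\bibitem{CG24} Z. Chen and R. Ge, \emph{Mean-field analysis for learning subspace-sparse polynomials with Gaussian input}, arXiv:2402.08948.

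\bibitem{CB18} L. Chizat and F. Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS 2018.

\bibitem{DLB25} A. Damian, J. D. Lee and J. Bruna, \emph{The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models}, arXiv:2506.05500.

\bibitem{DKLPS24} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce and L. Stephan, \emph{How two-layer neural networks learn, one (giant) step at a time}, J. Mach. Learn. Res. 25 (2024); arXiv:2305.18270.

\bibitem{DTA24} Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborov\'a and F. Krzakala, \emph{The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents}, arXiv:2402.03220.

\bibitem{KT59} A. N. Kolmogorov and V. M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk 14 (1959), no. 2, 3--86.

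\bibitem{LK06} J.-S. Li and N. Khaneja, \emph{Control of inhomogeneous quantum ensembles}, Phys. Rev. A 73 (2006), 030302.

\bibitem{MMM19} S. Mei, T. Misiakiewicz and A. Montanari, \emph{Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit}, COLT 2019.

\bibitem{MMN18} S. Mei, A. Montanari and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA 115 (2018), E7665--E7671.

\bibitem{MW26} A. Montanari and Z. Wang, \emph{Phase transitions for feature learning in neural networks}, arXiv:2602.01434.

\bibitem{Nag66} T. Nagano, \emph{Linear differential systems with singularities and an application to transitive Lie algebras}, J. Math. Soc. Japan 18 (1966), 398--404.

\bibitem{SJ72} H. J. Sussmann and V. Jurdjevic, \emph{Controllability of nonlinear systems}, J. Differential Equations 12 (1972), 95--116.

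\bibitem{ZXDF26} M. Zhou, W. Xu, S. S. Du and M. Fazel, \emph{Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry}, arXiv:2609.10879.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:nec}}\label{app:lower}

\paragraph{\textbf{Characteristics}}
For $\bfg\in L^2(\bR^d)$, let $\bfF_\bfg(w)=\bE[\bfg(x)\sigma(w^\top x)]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Fbound}
|\bfF_\bfg|+|\nabla\bfF_\bfg|+\|\nabla^2\bfF_\bfg\|_{\mathrm{op}}\le C\|\bfg\| .
\end{equation}
The measure $\rho_t$ is the law of the solution of
\begin{equation}\label{eq:char}
\dot a_t=\xi_a\bfF_{\bfg_t}(w_t),\qquad \dot w_t=\xi_w\,a_t\nabla\bfF_{\bfg_t}(w_t),\qquad \bfg_t=f^*-\fNN(\cdot;\rho_t),
\end{equation}
started from $(\alpha,w_0)\sim\rho_0$. By \eqref{eq:Fbound}, this is a locally Lipschitz equation for the displacements of the neurons in the supremum norm. Since $\|\bfg_t\|$ is non-increasing, we have $|a_t|\le C(1+t)$, so the solution is unique and global. The same argument applies to \eqref{eq:DF}.

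Let $\omega$ be the direction of the component of $w_0$ in $V^\perp$. It is uniform on the unit sphere of $V^\perp$ and independent of $\alpha$. If $\kappa=0$, then $s\equiv0$, and we draw such an $\omega$ separately. Let $\Omega$ be the probability space of $(\alpha,w_0,\omega)$, and put
\[
\tilde a_t=a(\alpha,t),\qquad \tilde w_t=u(\alpha,t)+s(\alpha,t)\,\omega .
\]

\begin{lemma}\label{lem:gram}
Let $(\sigma^\circ,\phi^\circ)$ be $(\sigma,\phi)$ or $(\hat\sigma,\hat\phi)$. For $t\le T$, define operators from $L^2(\Omega)$ to $L^2(\bR^d)$ by
\[
\tilde\calA b=\bE_\Omega\big[b\,\sigma^\circ(\tilde w_t^\top x)\big],\qquad \calA b=\bE_\Omega\big[b\,\phi^\circ(y(\alpha,t))\big].
\]
Then $\|\tilde\calA-\calA\|_{\mathrm{op}}\le C\kappa\,d^{-1/2}$.
\end{lemma}

\begin{proof}
The operators agree if $\kappa=0$. Otherwise, expand $\sigma^\circ(u^\top z+sG)$ in the orthonormal Hermite polynomials of $G$, with coefficients $c_k(\alpha,z)$. Then $c_0=\phi^\circ(y)$ and $\sum_k\bE_zc_k^2\le C$. The operator $(\tilde\calA-\calA)^*(\tilde\calA-\calA)$ has kernel
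\[
\sum_{k\ge1}(\omega^\top\omega')^k\,\bE_z[c_k(\alpha,z)c_k(\alpha',z)].
\]
The quadratic form of the term $k=1$ is $\bE_z|\bE_\Omega[b\,c_1\,\omega]|^2$. It is at most $C\,\bE_\Omega[b^2]/(d-p)$, by Cauchy--Schwarz, independence, and $\bE(e^\top\omega)^2\le1/(d-p)$ for unit vectors $e$. The remaining terms sum to $\calO((\omega^\top\omega')^2)$, a kernel with Hilbert--Schmidt norm $\calO(1/(d-p))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For $g\in L^2(V)$ we have
\[
\bfF_g(u+s\omega)=F_g(u,s),\qquad \nabla\bfF_g(u+s\omega)=\nabla_uF_g(u,s)+\partial_sF_g(u,s)\,\omega .
\]
So $(\tilde a_t,\tilde w_t)$ solves the differential equations in \eqref{eq:char} with $g_t$ in place of $\bfg_t$. Let $\Delta_t=|a_t-\tilde a_t|+|w_t-\tilde w_t|$. By \eqref{eq:Fbound} and Gr\"onwall's inequality, pointwise on $\Omega$,
\[
\Delta_t\le C|w_0-\kappa\omega|+C\int_0^t\|\bfg_{t'}-g_{t'}\|\,dt' .
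\]
Lemma~\ref{lem:gram} with $b=\tilde a_t$ gives $\|\bfg_t-g_t\|\le C\,\bE_\Omega\Delta_t+C\kappa d^{-1/2}$. By Gaussian concentration, $|w_0-\kappa\omega|$ is $\calO(\kappa d^{-1/2})$ in $L^k(\Omega)$ for each $k<\infty$. A second use of Gr\"onwall's inequality yields
\begin{equation}\label{eq:coupling}
\|\bfg_t-g_t\|+\|\Delta_t\|_{L^k(\Omega)}\le C_k\,\kappa\,d^{-1/2},\qquad t\le T .
\end{equation}
This proves the first claim.

Now let $y\in U\times\bR$ and $e\in S_*$. The function $F_{h^*-h_U}$ vanishes on $U\times\bR$. By \eqref{eq:refl}, $\partial_eF_{h^*}(y)=0$. By independence, $\partial_eF_g(y)=0$ for all $g\in L^2(U)$. Hence the trajectories of \eqref{eq:DF} for $(U,h_U)$ also solve \eqref{eq:DF} for $(V,h^*)$, and by uniqueness the two coincide. The residuals differ by $h^*-h_U$, which is orthogonal to $L^2(U)$.
\end{proof}

\section{Proofs for Section~\ref{sec:suff}}\label{app:suff}

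By Proposition~\ref{prop:lower}, we may replace $(V,h^*)$ by $(U,h_U)$ when proving Proposition~\ref{prop:dense}. This preserves $m$ and \eqref{eq:trap}. If $S\subset U$ is reflective for $h_U$, then it is reflective for $h^*$ after adding $S_*$ to it, by the tower property, and so $S=\{0\}$. In Appendices~\ref{app:rank}--\ref{app:union} we therefore assume that \emph{$h^*$ has no nontrivial reflective subspace}.

We treat both parts of the proposition together. Let $(\sigma^\circ,\phi^\circ,\calH)$ be either $(\sigma,\phi,L^2(V))$ or $(\hat\sigma,\hat\phi,\calP_n(V))$, and put $F^\circ_\psi=\langle\psi,\phi^\circ\rangle$. Let $B=\{y:|y|\le\varrho\}$. Define the kernel operator
\[
\calK_tg=\int F_g(y(\alpha,t))\,\phi(y(\alpha,t))\,\rho_a(d\alpha).
\]
It is self-adjoint, with $0\le\calK_t\le\|\sigma\|_\infty^2$. The function $g_0':=\calK_0g_0$ is the constant $\mu(\kappa)^2m$, which is nonzero by Assumption~\ref{asp:init}.

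\subsection{The Rank Condition}\label{app:rank}

\begin{lemma}\label{lem:ray}
For $g\in L^2(V)$, $q\in V\times\bR$ and any multi-index $\beta$, the function $\lambda\mapsto(\partial^\beta F_g^\circ)(\lambda q)$ is analytic on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $\hat\sigma$ it is a polynomial. For $\sigma$ it equals $\bE[g(z)\sigma^{(|\beta|)}(\lambda q^\top X)X^\beta]$, where $X=(z,G)$. Cauchy's estimates give $|\sigma^{(k)}(\zeta)|\le C_ke^{C|\zeta|}$ on $D_{\vartheta/2}$. If $|\operatorname{Im}\lambda|<\frac\vartheta2\operatorname{Re}\lambda$, then $\lambda q^\top X\in D_{\vartheta/2}$. By dominated convergence, the expectation is holomorphic in this sector.
\end{proof}

We regard vector fields as first-order differential operators. A \emph{word} of length $k\ge0$ in two fields $Y_0,Y_1$ is an operator $Y_{j_1}\cdots Y_{j_k}$ with $j_1,\dots,j_k\in\{0,1\}$.

\begin{lemma}\label{lem:rank}
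There is $r_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:near}
\|g-g_0\|\le r_0,\qquad \|g'-g_0'\|\le r_0,\qquad q\in B .
\end{equation}
If $\psi\in\calH$ and $WF_\psi^\circ(q)=0$ for every word $W$ in $Y_0=\nabla F_g$ and $Y_1=\nabla F_{g'}$, then $\psi=0$.
\end{lemma}

\begin{proof}
Let $R(y)=y$ be the radial field. The fields $Y_0,Y_1,R$ are tangent to $\{s=0\}$, and hence so are their brackets. Any smooth field with this property can be written as $Y=(Y^u,sY^s)$ with $Y^u$ and $Y^s$ smooth. We put $Y^\flat=(Y^u,Y^s)$. This is the coordinate vector of $Y$ with respect to $\partial_{u_1},\dots,\partial_{u_p},s\partial_s$.

Let $\fh$ be the real Lie algebra generated by $R$ and $\nabla F_{g_0}$, with bracket $\mathrm{ad}_YZ=[Y,Z]=DZ\,Y-DY\,Z$.

\smallskip
\emph{Step 1: the subspace $U_0=\{Y^u(0):Y\in\fh\}$ equals $V$.}
Take $Y\in\fh$, and write $Y(0)=(v,0)$. On fields that are homogeneous of degree $j$, the operator $\mathrm{ad}_R$ is multiplication by $j-1$. So for any $k\ge0$, the field
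\[
\tilde Y=\prod_{j=1}^k\frac{j-1-\mathrm{ad}_R}{j}\;Y\in\fh
\]
satisfies $\tilde Y(y)=(v,0)+\calO(|y|^{k+1})$. Consequently, the value of $\mathrm{ad}_{\tilde Y}^k\nabla F_{g_0}\in\fh$ at the origin is $\partial_v^k\nabla F_{g_0}(0)$. For $e\in V\ominus U_0$ this gives
\[
0=\partial_v^k\partial_eF_{g_0}(0)=\sigma^{(k+1)}(0)\,\bE\big[h^*(z)(v^\top z)^k\,e^\top z\big].
\]
Here the constant $g_0-h^*$ does not contribute, because $e\perp v$. The powers $(v^\top z)^k$ with $v\in U_0$ and $k\ge0$ span the polynomials on $U_0$. Hence $V\ominus U_0$ satisfies \eqref{eq:refl}, and it must be trivial.

\smallskip
\emph{Step 2: for every $q$, the subspace $E_q=\{Y^\flat(q):Y\in\fh\}$ equals $V\times\bR$.}
For $Y\in\fh$ and $t\in\bR$, let
\[
\Gamma_Y(t)=\big(e^{-t}Y^u(e^tq),\,Y^s(e^tq)\big).
\]
The components of $Y$ are polynomials in $y$ and in derivatives of $F_{g_0}$. Moreover, $Y^s$ is the last component divided by $s$ where $s\ne0$, and is its $s$-derivative where $s=0$. So $\Gamma_Y$ is analytic by Lemma~\ref{lem:ray}.

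Since $[R,Y]^\flat=(RY^u-Y^u,\,RY^s)$, we have $\Gamma_Y'=\Gamma_{[R,Y]}$. Thus all derivatives of $\Gamma_Y$ at $t=0$ lie in $E_q$, and therefore $\Gamma_Y(t)\in E_q$ for all $t$. Letting $t\to-\infty$ in $e^t\Gamma_Y(t)$ gives $(Y^u(0),0)\in E_q$. By Step 1, $V\times\{0\}\subset E_q$. Finally, $R^\flat(q)\in E_q$ has last coordinate $1$.

\smallskip
\emph{Step 3: brackets of $Y_0$ and $Y_1$.}
First let $(g,g')=(g_0,g_0')$. Gaussian integration by parts gives
\[
Y_1(y)=\mu(\kappa)^2m\;\bE[\sigma''(y^\top X)]\;R(y).
\]
By Assumption~\ref{asp:init}, the smooth scalar factor has no zero in a neighborhood of $B$. On this neighborhood, consider all linear combinations, with smooth coefficients, of $Y_0$, $Y_1$ and their iterated brackets. They form a Lie algebra that contains $R$ and $Y_0$, and hence contains $\fh$. By Step 2 and compactness, finitely many iterated brackets $Y$ have values $Y^\flat(q)$ that span $V\times\bR$ at every $q\in B$. These values depend continuously on $(g,g')$, uniformly in $q$. So they still span under \eqref{eq:near} if $r_0$ is small.

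\smallskip
\emph{Step 4: conclusion.}
By Step 3, near $q$ each of $\partial_{u_1},\dots,\partial_{u_p},s\partial_s$, and hence $R$, is a linear combination of words with smooth coefficients. By the Leibniz rule, so is every product of these operators. The hypothesis therefore gives $R^j\partial_u^\beta F_\psi^\circ(q)=0$ for all $j$ and $\beta$. This says that all derivatives of the analytic function $t\mapsto(\partial_u^\beta F_\psi^\circ)(e^tq)$ vanish at $t=0$, so the function is zero. Letting $t\to-\infty$, we get
\[
(\sigma^\circ)^{(|\beta|)}(0)\,\bE[\psi(z)z^\beta]=0\qquad\text{for all }\beta .
\]
The first factor is nonzero for all $\beta$ if $\sigma^\circ=\sigma$, and for $|\beta|\le n$ if $\sigma^\circ=\hat\sigma$. In both cases $\psi=0$.
\end{proof}

\subsection{Fictitious Neurons}

\begin{lemma}\label{lem:analytic}
For every schedule and every $\psi\in\calH$, the function $\alpha\mapsto F_\psi^\circ(y(\alpha,1))$ is analytic on $\bR$.
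\end{lemma}

\begin{proof}
Let $\kappa>0$. Since $|\partial_sF_{g_t}|\le C|s|$, every trajectory stays in $\{s>0\}$. There
\[
F_g(u,s)=\frac1{\sqrt{2\pi}\,s}\,\bE_z\Big[g(z)\int_\bR\sigma(\zeta)\,e^{-(\zeta-u^\top z)^2/(2s^2)}\,d\zeta\Big].
\]
For complex $(u,s)$ close to a given compact subset of $\{s>0\}$, the exponential has modulus at most $\exp\big(-c(\zeta-\operatorname{Re}u^\top z)^2+C|\operatorname{Im}u|^2|z|^2\big)$. Integrate in $\zeta$ and apply Cauchy--Schwarz in $z$. This shows that $F_g$ is holomorphic and bounded by $C\|g\|$ on a complex neighborhood of the compact set that does not depend on $g$. If $\kappa=0$, the same holds near any compact subset of $V\times\bR$, directly from Assumption~\ref{asp:analytic}.

With $g_t$ regarded as given, the right side of \eqref{eq:DF} is thus continuous in $t$ and holomorphic in $(a,y)$ near each trajectory. Solutions of such an equation are analytic in the initial condition. The function $F_\psi^\circ$ is analytic near $y(\alpha,1)$ as well, which proves the claim.
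\end{proof}

Let $\varsigma\in\{\pm1\}$ be the sign of $m(\mu(\kappa)-\mu(\varrho))$, and put $\alpha_i=\varsigma/\delta_i$. Differentiating the definitions of $g_t$ and $\calK_t$ gives, for $t\in[0,1]$ and all $\alpha\in\bR$,
\begin{equation}\label{eq:slow}
\|\partial_tg_t+\xi_a\calK_tg_t\|\le C\xi_w,\qquad \|\partial_t\calK_t\|_{\mathrm{op}}\le C\xi_w,\qquad |a(\alpha,t)-\alpha|\le C\ell .
\end{equation}
Here $C$ is independent of $\ell$ and of the pulse masses. In particular, $\int_0^1\|\partial_tg_t\|\,dt\le C\ell$.

\begin{lemma}\label{lem:trap}
There is $\ell_0>0$ such that, for $\ell\le\ell_0$, the triple $(g_t,\calK_tg_t,y(\alpha_i,t))$ satisfies \eqref{eq:near} for all $t\in[0,1]$, all $i\ge1$ and all schedules.
\end{lemma}

\begin{proof}
The first two conditions follow from \eqref{eq:slow}. For the third, note that $F_{g_0}(y)=F_{h^*-\bE h^*}(y)+m\mu(|y|)$ and $F_{h^*-\bE h^*}(y_0)=0$. So \eqref{eq:trap} gives
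\[
\nu:=\varsigma F_{g_0}(y_0)-\max_{|y|=\varrho}\varsigma F_{g_0}(y)>0 .
\]
For small $\ell$, \eqref{eq:slow} gives $\varsigma a(\alpha_i,t)\ge0$. Along the trajectory of $\alpha_i$ we then have
\[
\tfrac{d}{dt}\,\varsigma F_{g_t}(y)=\xi_w\,\varsigma a\,|\nabla F_{g_t}(y)|^2+\varsigma F_{\partial_tg_t}(y)\ge-C\|\partial_tg_t\| .
\]
Integrating and using $\|g_t-g_0\|\le C\ell$, we find $\varsigma F_{g_0}(y(\alpha_i,t))\ge\varsigma F_{g_0}(y_0)-C\ell$, with $C$ independent of $i$. If $C\ell<\nu$, the trajectory cannot reach the sphere $|y|=\varrho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}\label{app:union}

Fix $\ell\le\ell_0$. For a unit vector $\psi_0\in\calH$, let
\[
\calC=\{\psi\in\calH:\|\psi\|\le1,\ \langle\psi,\psi_0\rangle\ge1/2\}.
\]
Countably many such sets cover the unit sphere of $\calH$, so it is enough to treat one of them. Let $y^{(i)}\in B$ be the position of the neuron $\alpha_i$ at the end of block $i$. It is determined by the first $i$ blocks.

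\begin{lemma}\label{lem:block}
There are constants $L\ge1$, $c>0$ and $i_0$ such that for all $\psi\in\calC$ and $i\ge i_0$,
\[
\bP\Big(|F_\psi^\circ(y^{(i)})|\le c\,i^{-12L}\ \Big|\ \text{blocks }1,\dots,i-1\Big)\le\frac12 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a uniform form of Lemma~\ref{lem:rank}.}
Consider the set of $(g,g',q,\psi)$ that satisfy \eqref{eq:near} and $\psi\in\calC$. It is compact when $g,g',\psi$ carry the weak topology. Each derivative $\partial^\beta F_g(q)=\langle g,\partial^\beta\phi(q)\rangle$ is continuous on this set, and the same holds for $F_{g'}$ and $F_\psi^\circ$. Hence every $WF_\psi^\circ(q)$ is continuous on it. By Lemma~\ref{lem:rank}, these functions have no common zero. So there are $L\ge1$ and $c_1>0$ such that, on the whole set,
\begin{equation}\label{eq:uniform}
\max_{W\text{ of length}\le L}|WF_\psi^\circ(q)|\ge c_1 .
\end{equation}

\emph{Step 2: the last $L$ rounds of a block.}
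Let $i\ge L$, and condition on all masses drawn before the last $L$ rounds of block $i$. Let $g$, $\calK$ and $q$ be the values of $g_t$, $\calK_t$ and $y(\alpha_i,t)$ when these rounds begin. By Lemma~\ref{lem:trap}, $(g,\calK g,q)$ satisfies \eqref{eq:near}. Write the remaining masses of the block as $b_1,\delta_it_1,\dots,b_L,\delta_it_L$. Then $(\mathbf b,\mathbf t)$ is uniform on $[0,\eta_i]^{2L}$.

Put $\tau_j=b_1+\dots+b_j$ and $Z_\tau=\nabla F_{e^{-\tau\calK}g}$, and let $e^{tZ}$ denote the flow of a field $Z$. The total $w$-mass of the block is at most $\delta_i$. So \eqref{eq:slow} gives $g_t=e^{-\tau_j\calK}g+\calO(\delta_i)$ during the $j$-th of these $w$-pulses, and $\delta_ia(\alpha_i,t)=\varsigma+\calO(\delta_i)$. In the time variable $\delta_i^{-1}\int\xi_w$, this pulse has length $t_j$ and the neuron has velocity $\varsigma Z_{\tau_j}(y)+\calO(\delta_i)$. The position $y$ does not change during $a$-pulses. Gr\"onwall's inequality now yields
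\begin{equation}\label{eq:H}
F_\psi^\circ(y^{(i)})=H(\mathbf b,\mathbf t)+\calO(\delta_i),\qquad
H(\mathbf b,\mathbf t):=F_\psi^\circ\big(e^{\varsigma t_LZ_{\tau_L}}\circ\dots\circ e^{\varsigma t_1Z_{\tau_1}}(q)\big).
\end{equation}
The error term and the $C^{2L+1}$ norm of $H$ on $[0,1]^{2L}$ are bounded uniformly in $i$, in $\psi$ and in the conditioning.

For $0\le k\le L$,
\[
\partial_{t_1}\cdots\partial_{t_k}H\big|_{\mathbf t=0}=\varsigma^k\,Z_{\tau_1}\cdots Z_{\tau_k}F_\psi^\circ(q).
\]
The $\tau_j$ are linear coordinates for $\mathbf b$. Also $Z_0=\nabla F_g$ and $\partial_\tau Z_\tau|_{\tau=0}=-\nabla F_{\calK g}$. Differentiating once in some of $\tau_1,\dots,\tau_k$ therefore produces, up to sign, any word of length $k$ in these two fields. By \eqref{eq:uniform}, some partial derivative of $H$ at $0$, of order at most $2L$, has modulus at least a constant $c_2>0$.

\smallskip
\emph{Step 3: anti-concentration.}
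Write $(\mathbf b,\mathbf t)=\eta_i\chi$, with $\chi$ uniform on $[0,1]^{2L}$. By \eqref{eq:H} and Taylor's theorem,
\[
F_\psi^\circ(y^{(i)})=Q(\chi)+\calO(\eta_i^{2L+1}+\delta_i).
\]
Here $Q$ is a polynomial of degree at most $2L$, and the largest modulus $[Q]$ of its coefficients is at least $c_3\eta_i^{2L}$.

There is $c_4>0$, depending only on $L$, such that $\bP(|Q(\chi)|\le c_4[Q])\le1/2$ for all nonzero $Q$ of degree at most $2L$. Otherwise, a limit of normalized counterexamples would be a nonzero polynomial that vanishes with probability at least $1/2$. For large $i$, the error term is below $\frac12c_3c_4\eta_i^{2L}$. The lemma follows with $c=\frac12c_3c_4\ell^{2L}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
We use the entropy bound of \cite{KT59}: a bounded subset of $C^k$ on a cube in $\bR^D$ has an $\epsilon$-net in the supremum norm with at most $\exp(C\epsilon^{-D/k})$ elements, for $0<\epsilon\le1$. The net can be taken inside the subset.

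The family $\{F_\psi^\circ:\psi\in\calC\}$ is bounded in every $C^k$ on a cube containing $B$. Take $\epsilon_J=J^{-12L-1}$ and $k=2(p+1)(12L+1)$. We obtain deterministic sets $\calC_J\subset\calC$, of size at most $e^{C\sqrt J}$, such that every $F_\psi^\circ$ with $\psi\in\calC$ is within $\epsilon_J$ on $B$ of some $F_{\psi'}^\circ$ with $\psi'\in\calC_J$.

Suppose that some $\psi\in\calC$ satisfies $F_\psi^\circ(y(\alpha,1))=0$ for $\rho_a$-almost every $\alpha$. By continuity this holds on $\operatorname{supp}\rho_a$, which has an accumulation point. By Lemma~\ref{lem:analytic} it then holds for all $\alpha\in\bR$, and in particular for every $\alpha_i$. The $w$-mass after block $i$ is at most $\delta_{i+1}$, so
\[
|y(\alpha_i,1)-y^{(i)}|\le C\delta_{i+1}/\delta_i\le C4^{-i}.
\]
Hence, for all $J$ above a deterministic threshold, some $\psi'\in\calC_J$ satisfies
\[
|F_{\psi'}^\circ(y^{(i)})|\le\epsilon_J+C4^{-J}\le c\,i^{-12L}\qquad\text{for all } J<i\le2J .
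\]
By Lemma~\ref{lem:block}, successive conditioning and a union bound, this event has probability at most $e^{C\sqrt J}2^{-J}$. Letting $J\to\infty$ shows that almost surely no such $\psi$ exists.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:exp}}

We return to a general target and fix a schedule for which Proposition~\ref{prop:dense} holds. For $t\ge1$, let $\tau(t)=\int_1^t\xi_a\ge t-3/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider \eqref{eq:DF} for $(U,h_U)$. For $t\ge1$ the first layer is frozen, so the residual is $e^{-\tau(t)\calK_1}g_1$. Since $\langle\psi,\calK_1\psi\rangle=\int F_\psi(y(\alpha,1))^2\rho_a(d\alpha)$, Proposition~\ref{prop:dense} says that $\calK_1$ is injective on $L^2(U)$. By the spectral theorem, the residual tends to zero. Proposition~\ref{prop:lower} then gives $\lim_{d\to\infty}\calE(\rho_t)=\bar\calE(t)\to\calE_*$ for the original target. The last claim follows because $\calE(\rho_t)$ is non-increasing.
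\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\calA$ be the operator in Lemma~\ref{lem:gram} for $\hat\sigma$ and $t=1$, and let $\calA_db=\bE_\Omega[b\,\hat\sigma(w_1^\top x)]$. Since $\tilde w_1$ is bounded,
\[
\|\hat\sigma(w_1^\top x)-\hat\sigma(\tilde w_1^\top x)\|\le C(1+\Delta_1)^{n-1}\Delta_1 .
\]
So \eqref{eq:coupling} and Lemma~\ref{lem:gram} give $\|\calA_d-\calA\|_{\mathrm{op}}\le C\kappa d^{-1/2}$. The same bound follows for the difference between $\hat\calK_d=\calA_d\calA_d^*$ and $\hat\calK=\calA\calA^*$.

The operator $\hat\calK$ has range in the finite-dimensional space $\calP_n(U)$. By Proposition~\ref{prop:dense}, $\hat\calK\ge\lambda$ on this space for some $\lambda>0$ independent of $d$. Put $\psi=h_U-\calA\tilde a_1\in\calP_n(U)$. By \eqref{eq:coupling}, the residual just after the change of activation is
\[
f^*-\calA_da_1=(h^*-h_U)+\psi+\calO(\kappa d^{-1/2}).
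\]
The residual at time $t$ is its image under the contraction $e^{-\tau(t)\hat\calK_d}$. By Duhamel's formula,
\[
\|e^{-\tau\hat\calK_d}\psi\|\le\|e^{-\tau\hat\calK}\psi\|+\int_0^\tau\|(\hat\calK_d-\hat\calK)e^{-\tau'\hat\calK}\psi\|\,d\tau'
\le\big(e^{-\lambda\tau}+C\lambda^{-1}\kappa d^{-1/2}\big)\|\psi\| .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Further Discussion of the Assumptions and of Theorem~\ref{thm:main}}

\subsection{Verification of the Assumptions}\label{app:verify}

For $\sigma=\cos+\sin$ we have $\sigma^{(k)}(0)=\pm1$, and $\sigma$ is entire of exponential type. Also $\mu(r)=-\bE\sigma''(rG)=e^{-r^2/2}$. The function $F_g(u,s)=e^{-s^2/2}\,\bE[g(z)\sigma(u^\top z)]$ tends to zero at infinity, by the Riemann--Lebesgue lemma. So if $m\ne0$, then \eqref{eq:trap} holds for large $\varrho$.

In general, $\mu'(r)=r\,\bE\sigma''(rG)$, and the right side of \eqref{eq:trap} is at most $\|\sigma\|_\infty\|h^*\|$. Suppose that $\mu$ and $\bE\sigma''(rG)$ have no zero on $[0,\varrho]$, and let $\kappa<\varrho$. Then $\mu(\varrho)\neq\mu(\kappa)$, and \eqref{eq:trap} holds when
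\[
|m|>\|\sigma\|_\infty\|h^*\|\,/\,|\mu(\varrho)-\mu(\kappa)| .
\]
This can be arranged by translating $\rho_a$. Since $\sigma(0)\sigma''(0)\ne0$, every small $\varrho$ qualifies.

For $\sigma(\zeta)=1/(1+e^{-\zeta-1})$, every $\varrho$ qualifies. Indeed, $\mu>0$. The function $\sigma''$ is odd about $-1$ and negative on $(-1,\infty)$, so pairing points symmetric about $-1$ gives $\bE\sigma''(rG)<0$. Each $\sigma^{(k)}$ is a nonzero integer polynomial in $\sigma$, and $\sigma(0)=e/(1+e)$ is transcendental. This gives Assumption~\ref{asp:basic}(i). The poles of $\sigma$ are $-1+(2j+1)\pi\sqrt{-1}$ with $j\in\mathbb Z$, and $\sigma$ is holomorphic and bounded on $D_{1/2}$.

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

Let $P_0(\lambda)=17+25\lambda+4\lambda^2+36\lambda^3$ and $P_1(\lambda)=50\lambda-\lambda^2-9\lambda^3$. Expanding both sides shows that
\begin{equation}\label{eq:identity}
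(1+4\lambda^2)P_1=2\lambda P_0'-\lambda^2P_0 .
\end{equation}
Define
\[
P(u)=P_0(u_1)+(P_1(u_1)+u_3)(u_2-u_1^2)=\sum_\beta p_\beta u^\beta,\qquad h^*=\sum_\beta p_\beta\,\sigma^{(|\beta|)}(0)\,\mathrm{He}_\beta ,
\]
where $\mathrm{He}_\beta$ are the monic multivariate Hermite polynomials. Then $\bE h^*=17$. Gaussian integration by parts gives $\bE[\mathrm{He}_\beta(z)\sigma(u^\top z)]=\sigma^{(|\beta|)}(0)\,u^\beta e^{-|u|^2/2}$. Hence $\bE[h^*(z)\sigma(u^\top z)]=e^{-|u|^2/2}P(u)$, and the vector field in \eqref{eq:CGflow} is $e^{-|u|^2/2}(\nabla P(u)-P(u)u)$.

On the parabola $u=(\lambda,\lambda^2,0)$,
\[
\nabla P-Pu=(P_0'-2\lambda P_1-\lambda P_0,\ P_1-\lambda^2P_0,\ 0).
\]
By \eqref{eq:identity}, this vector is a multiple of the tangent $(1,2\lambda,0)$. So the solution of \eqref{eq:CGflow} stays on the parabola, inside the plane $u_3=0$.

On the other hand, \eqref{eq:refl} implies that $\nabla P(u)\in U$ for $u\in U$. Since $\nabla P(0)=(25,0,0)$, the subspace $U$ contains the first axis. The last two coordinates of $\nabla P(\lambda,0,0)$ are $P_1(\lambda)$ and $-\lambda^2$, which are linearly independent functions of $\lambda$. Hence $U=\bR^3$. \qed

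\subsection{Discretization Result Implied by Theorem~\ref{thm:main}}\label{app:SGD}

We use the coupling argument of \cite{MMN18,MMM19}. We spell it out because the labels are unbounded.

\begin{proof}[Proof of Corollary~\ref{cor:SGD}]
Choose $T$ and $d_0$ from Theorem~\ref{thm:main} with accuracy $\varepsilon/2$. Let $\gamma\le1$ and $k_*=\lceil T/\gamma\rceil$. Constants below may depend on $T$ and $\varepsilon$, but not on $N$, $d$ or $\gamma$. Write $|\Theta|_N^2=\frac1N\sum_i|\theta_i|^2$.

Let $\bar\Theta_t$ consist of the $N$ solutions of \eqref{eq:char} with the same initial values as SGD. They are independent, so for $t\le T+1$,
\begin{equation}\label{eq:MC}
\bE\|\fNN(\cdot;\bar\Theta_t)-\fNN(\cdot;\rho_t)\|^2\le C/N .
\end{equation}
The quantity $M_k=\max_i|a_i^{(k)}|$ satisfies $M_{k+1}\le(1+C\gamma)M_k+C\gamma|f^*(x_k)|$. By Markov's inequality, there is a constant $M$ such that $\max_{k\le k_*}M_k\le M$ with probability at least $1-\varepsilon/2$. We take $M$ large enough to bound the second layer of $\bar\Theta_t$ as well.

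Let $\gamma\,v(k\gamma,\Theta)$ be the conditional mean of the increment in \eqref{eq:SGD}. On the set $\{\max_i|a_i|\le M\}$, the bound \eqref{eq:Fbound} shows that $v$ and $\calE_N$ are bounded and Lipschitz for $|\cdot|_N$, and that $v$ is Lipschitz in time. By \eqref{eq:MC},
\[
\bE\big|\tfrac d{dt}\bar\Theta_t-v(t,\bar\Theta_t)\big|_N\le CN^{-1/2}.
\]
Until SGD leaves this set, its centered increments are martingale differences with second moment at most
\[
C\gamma^2\,\bE\big[(1+f^*(x)^2)(1+|x|^2)\big]\le C\gamma^2d .
\]
By Doob's inequality, the largest norm of their stopped partial sums has expectation at most $C\sqrt{\gamma d}$.

The discrete Gr\"onwall inequality and \eqref{eq:MC} now give
\[
\bE\Big[\big|\calE_N(\Theta^{(k_*)})-\calE(\rho_{k_*\gamma})\big|\;\mathbf 1_{\{\max_{k\le k_*}M_k\le M\}}\Big]\le C\big(N^{-1/2}+\sqrt{\gamma d}\big).
\]
Choose $N_0$ large and $c=\gamma d$ small, so that the right side is at most $\varepsilon^2/4$. Markov's inequality finishes the proof.
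\end{proof}

\end{document}
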